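# Hard Thresholding Pursuit with Memory: A Sharp Amplitude-Dependent Threshold for Gaussian Measurements at Sublinear Sparsity

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how much hard thresholding pursuit (HTP) can gain from convex combinations of its past iterates. We consider $m\sim 2cs\ln(n/s)$ noiseless Gaussian measurements of a fixed $s$-sparse signal in $\mathbb R^n$, where $s\to\infty$, $s/n\to0$, and the nonzero magnitudes converge in distribution and second moment to $X>0$. Let $c^*=\sup_{t>0}t^{-2}\,\mathbb E[X^2;X\le t]$. For $c>c^*$, an averaged HTP with suitably increasing coefficients recovers the signal exactly with high probability. For $c<c^*$, no choice of coefficients or step sizes achieves small error from the zero start in any fixed number of iterations. The threshold is below that of basis pursuit unless $X$ is constant. We also show that HTP started at zero can stall far above the threshold, and we give a signal on which the two-point modified HTP provably outperforms HTP.

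## 1. Introduction

Compressed sensing seeks an $s$-sparse vector $x\in\mathbb R^n$ from measurements $y=Ax\in\mathbb R^m$ with $m\ll n$. A standard model is

$$\min_z\{\|y-Az\|_2:\ \|z\|_0\le s\}. \tag{1}$$

Popular solvers include iterative hard thresholding (IHT) [1], hard thresholding pursuit (HTP) [2], CoSaMP [3], and subspace pursuit (SP) [4]. Their usual benchmark is basis pursuit. For Gaussian matrices and $s/n\to0$, it needs about $2s\ln(n/s)$ measurements whatever the nonzero amplitudes are [5, 6]. The empirical phase transitions of thresholding algorithms, by contrast, depend strongly on the amplitudes [7, 8].

Geng, Zhou, Sun, and Tang [9] introduced the modified HTP (MHTP), which takes its gradient step from $\lambda x^p+(1-\lambda)x^{p-1}$. In their experiments, intermediate values of $\lambda$ clearly outperform HTP. However, their convergence bound, based on the restricted isometry property (RIP), is best at $\lambda=1$. They leave this discrepancy open and ask whether dynamically chosen coefficients can do still better.

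Existing analyses do not settle these questions. RIP bounds [2, 10] and average-case bounds for IHT [11] are sufficient conditions that ignore the amplitudes. Guarantees for individual signals are known for graded HTP [12] and orthogonal matching pursuit [13, 14], which build up the support gradually. The support exploration algorithm [15] accumulates all past gradients, but its recovery conditions are more restrictive than the standard ones.

We study noiseless Gaussian measurements of a fixed signal, with $s\to\infty$, $s/n\to0$, $m\sim2cs\ln(n/s)$, and limiting amplitude distribution $X$ (Definition 1). In this setting, our contributions are the following.

1. An averaged HTP (AHTP) with increasing coefficients recovers $x$ exactly, with probability tending to one, whenever $c$ exceeds
$$c^*=\sup_{t>0}\frac{\mathbb E[X^2;X\le t]}{t^2} \tag{2}$$
and the averaging is slow and long enough (Theorem 1). Its update rule does not use the distribution of $X$. For Gaussian amplitudes, the threshold is about $0.428\,s\ln(n/s)$ measurements.

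2. For $c<c^*$, every method in a broad class keeps a relative error bounded away from zero for any fixed number of iterations (Theorem 2). The class contains HTP with arbitrary memory, momentum, and step sizes, as well as IHT, CoSaMP, and SP, all started at zero.

3. HTP started at zero can stall above $c^*$ for any fixed number of iterations (Theorem 3). For Gaussian amplitudes and every step size $\mu\ge1$, this happens up to $\frac23s\ln(n/s)$ measurements. For each fixed step size, geometrically decaying signals make its loss relative to AHTP arbitrarily large. On an explicit two-level signal, MHTP with $\lambda=1/2$ succeeds while HTP stalls at every step size, with one possible exception (Corollary 3).

The threshold (2) has precedents for other algorithms. Comparing one amplitude with the energy still undetected underlies successive decoding of superposition codes [16]. A truncated second moment also governs Bayesian message passing at sublinear sparsity [17], which uses the prior. For proportional dimensions, message passing is optimal among first-order methods with a fixed number of iterations [18]. We use the Gaussian conditioning technique of [19, 20]. The new difficulty is that a pursuit step selects a number of false indices proportional to $s$ and then fits them by least squares on the same data.

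We use the following notation. The set $\mathcal L_s(v)$ indexes the $s$ largest absolute entries of $v$. The vector $v_T$ agrees with $v$ on $T$ and vanishes on the complement $\bar T$. The matrix $A_T$ consists of the columns indexed by $T$, and $\mathbf 1$ is the all-ones vector. For vectors, we write

$$\langle a,b\rangle:=a^Tb/s,\qquad \|a\|:=\|a\|_2/\sqrt s .$$

A term $o(1)$ tends to zero in probability, in this norm for vectors and in operator norm for matrices. "With high probability" means with probability tending to one. "Almost all" means all but $o(s)$ indices, and $T\approx T'$ means that the two sets differ in $o(s)$ indices.

Section 2 describes the algorithm, and Section 3 proves the sharp threshold. Section 4 gives the comparisons with HTP, and Section 5 concludes.

## 2. Algorithm: AHTP

HTP, MHTP, and AHTP share the step

$$S^{p+1}:=\mathcal L_s\big(u^p+\mu A^T(y-Au^p)\big),\qquad x^{p+1}:=\arg\min_z\{\|y-Az\|_2:\operatorname{supp}(z)\subseteq S^{p+1}\}. \tag{3}$$

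HTP takes $u^p=x^p$, and MHTP combines the last two iterates. AHTP combines the newest iterate with the previous average, as in Mann's iteration [21]. Thus $u^p$ is a convex combination of zero and all past iterates.

> **Algorithm 1: Averaged hard thresholding pursuit (AHTP).**
>
> Input: $A$, $y$, $s$, a number $\alpha\in(0,1)$, and an integer $P$.
>
> S1. Set $u^0=0$ and $\mu=1+\sqrt\alpha$.
>
> S2. For $p=0,\dots,P-1$, compute $x^{p+1}$ by (3) and set
> $$u^{p+1}:=\lambda_px^{p+1}+(1-\lambda_p)u^p,\qquad \lambda_p:=\frac{\alpha}{P-p}.$$
>
> S3. Run HTP with unit step size from the iterate with the smallest residual, until the residual vanishes.
>
> Output: the final $s$-sparse iterate.

A false index is selected because its column is tilted toward the residual. Least squares uses that tilt to fit part of the missing signal, and the rest of the column enters the new residual as noise. Averaging suppresses this noise, provided that the false indices keep changing. The step size above one and the increasing coefficients force them to change.

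## 3. Theoretical Analysis

**Definition 1** (standing assumptions). The matrix $A$ has independent $N(0,1/m)$ entries, and $y=Ax$. The signal $x$ is deterministic, with support $S$ of size $s$. As $n\to\infty$,

$$s\to\infty,\qquad L:=\ln(n/s)\to\infty,\qquad m/(2sL)\to c\in(0,\infty).$$

The empirical distribution of $(|x_i|)_{i\in S}$ converges weakly to that of $X>0$, and $\|x\|^2\to\mathbb EX^2=1$. We put $F(t):=\mathbb P(X\le t)$ and $M(t):=\mathbb E[X^2;X\le t]$.

The normalization $\mathbb EX^2=1$ does not affect (2). After changing column signs, we may assume $x\ge0$. We repeatedly use three elementary facts.

- Vectors that differ by $o(1)$ have almost all entries within $o(1)$ of each other.
- By uniform integrability, a vector with entries bounded by $C(1+x_j)$ has norm $o(1)$ on any set of $o(s)$ indices.
- The entries of $x$ that are at most $t$ have squared norm at most $c^*t^2+o(1)$, uniformly for bounded $t$.

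**Definition 2.** Fix an integer $K\ge1$. A *correlation method* starts from $E_0=\emptyset$. At step $p$, it forms a vector $u^p$ supported on $E_p$ and computes

$$w^p:=y-Au^p,\qquad g^p:=A^Tw^p .$$

It obtains $E_{p+1}$ by adding some of the $Ks$ indices outside $E_p$ with the largest $|g^p_j|$. Each choice is a measurable function of $y$, the columns added so far, and the vectors $g^k$ computed so far. Its estimate after $P$ steps is supported on $E_P$.

The iteration (3), started at zero, is a correlation method with $K=1$ and $E_p=S^1\cup\dots\cup S^p$ whenever $u^p$ is a linear combination of past iterates. IHT, SP, and CoSaMP are correlation methods with $K\le2$.

Put $U_p:=S\cup E_p$, and let $B_p:=U_{p+1}\setminus U_p$ be the false indices first selected at step $p$. Define the noise level $\ell_p:=\|w^p\|/\sqrt c$. In the analysis, we orient the columns indexed by $B_p$ so that $g_j^p\ge0$ there. The number of steps $P$ is fixed as $n\to\infty$.

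**Lemma 1.** *For a correlation method, the following hold with high probability at each step $p<P$ with $w^p\ne0$.*

*(i) At least $Ks$ indices outside $U_p$ satisfy $|g^p_j|\ge(1-o(1))\ell_p$, and hence so does every index added at step $p$. Almost all indices outside $U_p$ satisfy $|g_j^p|\le(1+o(1))\ell_p$.*

*(ii) We have*
$$A_{B_p}=N_p+\frac{w^p\mathbf 1^T}{s\sqrt c\,\|w^p\|}+o(1),$$
*where $\Phi:=[A_S,N_0,\dots,N_{P-1}]$ satisfies $\Phi^T\Phi=I+o(1)$.*

*Proof.* Reveal $A_S$ first. At step $p$, choose a Euclidean unit vector $q_p$, orthogonal to its predecessors, such that $w^p\in W_p:=\operatorname{span}(q_0,\dots,q_p)$. Reveal $A^Tq_p$, and then the columns indexed by $B_p$. Each choice depends only on what has already been revealed. By induction, the unrevealed components of the columns remain independent isotropic Gaussian vectors in $W_p^\perp$.

Put $\Gamma_{jp}=\sqrt m\,A_j^Tq_p$ for $j\notin U_p$, and fill the remaining entries with $j\notin S$ by independent standard Gaussians. The rows $\Gamma_j$ are then independent standard Gaussian vectors in $\mathbb R^P$.

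Obtain $N_p$ from $A_{B_p}$ by replacing the components in $W_p$ with independent $N(0,1/m)$ components. After each $N_p$ is padded to $Ks$ columns, $\Phi$ is a Gaussian matrix with $O(s)=o(m)$ columns. Hence $\Phi^T\Phi=I+o(1)$. The inserted components have squared Frobenius norm $o(1)$.

Fix a small $\delta>0$ and a unit vector $\vartheta\in\mathbb R^P$. The number of rows within distance one of $(1-\delta)\sqrt{2L}\,\vartheta$ is binomial, with mean at least $\frac12se^{\delta L}$ for large $n$. Apply this to a finite $\delta$-net of the sphere. With high probability, every unit vector $\vartheta$ then has at least $K(P+1)s$ rows with $\Gamma_j^T\vartheta\ge(1-3\delta)\sqrt{2L}$. Also,

$$\mathbb E\sum_j\big(\|\Gamma_j\|_2^2-2(1+\delta)L\big)_+\le CnL^Pe^{-(1+\delta)L}=o(s). \tag{4}$$

Let $\delta\to0$ slowly, and take for $\vartheta$ the coordinates of $w^p/\|w^p\|_2$ in the basis $(q_k)$. Since $|E_p|\le KPs$, statement (i) follows. By (i) and (4),

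$$\sum_{j\in B_p}\|\Gamma_j-\sqrt{2L}\,\vartheta\|_2^2=\sum_{j\in B_p}\big(\|\Gamma_j\|_2^2-2\sqrt{2L}\,\Gamma_j^T\vartheta+2L\big)=o(sL).$$

Dividing by $m$ identifies the component of $A_{B_p}$ in $W_p$ and proves (ii). □

Define a square matrix $\tilde A$, indexed by $U_P$, recursively through its columns:

$$\tilde A_i:=e_i\ \ (i\in S),\qquad \tilde A_j:=e_j+\frac{\tilde w^k}{s\sqrt c\,\|\tilde w^k\|}\ \ (j\in B_k),\qquad \tilde w^k:=x-\tilde Au^k. \tag{5}$$

Here $e_j$ is the $j$th coordinate vector. The vector $\tilde w^k$ is supported on $U_k$ and involves only earlier columns.

**Lemma 2.** *As long as $u^0,\dots,u^p\ne x$, the restriction of $\tilde A$ to $U=U_{p+1}$ and its inverse have norms bounded independently of $n$, and*

$$A_U^TA_U=\tilde A^T\tilde A+o(1),\qquad \|w^p\|=(1+o(1))\|\tilde w^p\|,\qquad \|g^p_U-\tilde A^T\tilde w^p\|=o(1)\|\tilde w^p\|.$$

*Proof.* The matrix $\tilde A-I$ has norm at most $\sqrt{KP/c}$, and its $(P+1)$st power vanishes. This gives the norm bounds.

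Suppose that $A=\Phi\tilde A+o(1)$ on the columns indexed by $U_k$, which is true for $k=0$. Since $\tilde w^k=\tilde A(x-u^k)$,

$$\|w^k-\Phi\tilde w^k\|=o(1)\|x-u^k\|=o(1)\|\tilde w^k\|.$$

Lemma 1(ii) therefore extends the approximation to $B_k$. The conclusions follow from $\Phi^T\Phi=I+o(1)$. □

We call $|u^p_j+\mu g^p_j|$ the *score* of $j$. When $\mu$ and $\|\tilde w^p\|$ are bounded, Lemma 2 shows that the signed scores are, up to a vector of norm $o(1)$,

$$u_i^p+\mu\tilde w_i^p\ \ (i\in S),\qquad u_j^p+\mu\tilde w_j^p+\frac{\mu\langle\tilde w^k,\tilde w^p\rangle}{\sqrt c\,\|\tilde w^k\|}\ \ (j\in B_k,\ k<p). \tag{6}$$

The next lemma solves the pursuit step when the false columns share one tilt.

**Lemma 3.** *Suppose that $S^{p+1}\approx T\cup B$, with $T\subseteq S$ and $B\subseteq U_{p+1}\setminus S$. Let $w$ be supported on $U_{p+1}\setminus B$, with $|w_j|\le C(1+x_j)$ and $\rho:=\|w\|\ge1/C$. Suppose that $\tilde A_B=I_B+w\mathbf 1^T/(s\sqrt c\rho)+o(1)$. Put*

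$$b:=\frac{|B|}{cs},\qquad \zeta:=\frac{\rho\,\langle x,w_{\bar T}\rangle}{\sqrt c\,(\rho^2+b\|w_{\bar T}\|^2)},\qquad \theta:=\frac{b\sqrt c\,\zeta}{\rho}, \tag{7}$$

$$z:=(x-\theta w)_T+\zeta\mathbf 1_B,\qquad r:=(x-\theta w)_{\bar T}-\zeta\mathbf 1_B. \tag{8}$$

*Then $x^{p+1}=z+o(1)$, $x-\tilde Ax^{p+1}=r+o(1)$, and $\|r\|^2=\langle x,r\rangle\le\|x\|^2$.*

*Proof.* Omit the error in $\tilde A_B$ for the moment. Then $\tilde A(\zeta\mathbf 1_B)=\zeta\mathbf 1_B+\theta w$, so $r=x-\tilde Az$. We have $r_T=0$, and (7) gives

$$\tilde A_j^Tr=-\zeta+\frac{\langle w,r\rangle}{\sqrt c\,\rho}=0\qquad(j\in B).$$

These are the normal equations on $T\cup B$. They also give $\|r\|^2=\langle x,r\rangle$.

The entries of $z$ and $\tilde A^Tr$ are bounded by $C'(1+x_j)$. Hence $z_{S^{p+1}}=z+o(1)$, and by Lemma 2 this vector satisfies the actual normal equations on $S^{p+1}$ up to $o(1)$. Their matrix has a bounded inverse, which proves the claim. □

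The following lemma is the main step.

**Lemma 4.** *Let $c>c^*$ and $0<\varepsilon<1$. There are $\alpha_0>0$ and $\tau<\infty$, depending only on $c,c^*,\varepsilon$, with the following property. For fixed $\alpha\le\alpha_0$ and $P\ge e^{\tau/\alpha}$, with high probability some support produced in S2 satisfies $\|x_{S\setminus S^{p+1}}\|^2<\varepsilon$.*

*Proof.* Put

$$\Delta:=1-\frac{c^*}{c},\qquad \kappa:=\frac{c}{2(1+c)},\qquad \theta_*:=\frac{\kappa\varepsilon^2}{4},\qquad \tau:=\frac{2}{\kappa\Delta}\ln\frac4\varepsilon .$$

Below, constants $C$ depend only on $c,c^*,\varepsilon$, and $\alpha\le\kappa/4$ is sufficiently small in terms of these. Since $\alpha$ is fixed, a term $o(1)$ can be absorbed into $C\alpha$.

Let $T_p:=S\cap S^{p+1}$ and $Z_p:=S\setminus S^{p+1}$. Let $p^*$ be the first $p$ with $\|x_{Z_p}\|^2<\varepsilon$, or $P$ if there is none.

We compare the run with an idealized one. Start from $\bar u^0=0$, $\bar w^0=x$, and $\omega_0=1$. Define $b_p,\rho_p,\zeta_p,\theta_p,z^p,r^p$ by (7) and (8) with $(T,B,w)=(T_p,B_p,\bar w^p)$, and set

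$$\begin{aligned}
\bar u^{p+1}&=(1-\lambda_p)\bar u^p+\lambda_pz^p,\qquad \bar w^{p+1}=(1-\lambda_p)\bar w^p+\lambda_pr^p,\\
\omega_{p+1}&=(1-\lambda_p)\omega_p+\lambda_p(1-\theta_p\omega_p).
\end{aligned}$$

On indices of $S$ not yet selected, $\bar w^p=\omega_px$. Put

$$h^p:=\bar w^p_S/\omega_p,\qquad H_p:=\|h^p\|^2,\qquad J_p:=\|\bar w^p_{\bar S}\|^2,\qquad t_p:=\frac{\rho_p}{\omega_p\sqrt c}.$$

We prove by induction that, with high probability, every $p<p^*$ satisfies

$$\begin{gathered}
S^{p+1}\approx T_p\cup B_p,\qquad b_p\ge\varepsilon/3,\qquad \theta_*\le\theta_p\omega_p\le1-\kappa,\\
H_p\ge\varepsilon,\qquad H_{p+1}\le(1-\kappa\Delta\lambda_p/2)H_p .
\end{gathered}\tag{9}$$

Assume (9) at all steps $k<p$.

*Step 1: consequences of the induction hypothesis.* We have $\kappa\le\omega_k\le1$ for $k\le p$. For $k<p$, it follows that $\theta_*\le\theta_k\le1/\kappa$ and $\lambda_k(1+\theta_k)\le1/2$. The recursions give

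$$h_i^{k+1}=\begin{cases}\Big(1-\dfrac{\lambda_k(1-\theta_k\omega_k)}{\omega_{k+1}}\Big)h^k_i,& i\in T_k,\\[3mm] h_i^k+\dfrac{\lambda_k}{\omega_{k+1}}(x_i-h_i^k),& i\in Z_k.\end{cases} \tag{10}$$

Thus $0\le h^k\le x$ for $k\le p$, and $\varepsilon/2\le H_p\le1+o(1)$. The decay in (9) now implies

$$\sum_{k<p}\lambda_k\le\tau. \tag{11}$$

Since $\|\zeta_k\mathbf 1_{B_k}\|^2\le\|r^k\|^2\le2$, we have $J_{k+1}\le(1-\lambda_k)J_k+2\lambda_k^2$. Hence $J_k\le2\alpha$ for $k\le p$, and

$$H_p\le ct_p^2\le(1+C\alpha)H_p. \tag{12}$$

The quantities $\rho_k$ for $k\le p$, and $b_k,\zeta_k$ for $k<p$, all lie in $[1/C,C]$. Applying Lemma 3 at steps $0,\dots,p-1$ gives $u^k=\bar u^k+o(1)$ and $\tilde w^k=\bar w^k+o(1)$ for $k\le p$.

On $S$, define $f^k:=\omega_kx-\bar w^k\ge0$ and $d^k:=\bar u^k+\bar w^k-\omega_kx$. Both start at zero and satisfy

$$f^{k+1}=(1-\lambda_k-\lambda_k\theta_k)f^k+\lambda_kz^k_S,\qquad d^{k+1}=(1-\lambda_k)d^k+\lambda_k\theta_kf^k .$$

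In particular, $d^k\ge0$. Because $0\le z^k_S\le x$,

$$(f_i^{k+1})^2\le(1-\lambda_k)(f_i^k)^2+2\lambda_kx_if^k_i+\lambda_k\alpha x_i^2 .$$

Comparing this with the recursion for $d^k$ yields

$$(f^p_i)^2\le\frac{2}{\theta_*}x_id^p_i+\alpha x_i^2. \tag{13}$$

*Step 2: old false indices do not return.* Suppose from now on that $p<p^*$. Fix $k<p$, and write

$$\Lambda:=\sum_{k<l<p}\lambda_l,\qquad \Pi:=\prod_{k<l<p}(1-\lambda_l),\qquad \Omega:=\prod_{k<l<p}(1-\lambda_l-\lambda_l\theta_l).$$

By (11), all such products are at least $1/C$. By (6), almost all signed scores on $B_k$ equal $v+o(1)$, where

$$v=\lambda_k\zeta_k(\Pi-\mu\Omega)+\frac{\mu\langle\bar w^k,\bar w^p\rangle}{\sqrt c\,\rho_k}.$$

Both idealized residuals are nonnegative on $S$ and nonpositive elsewhere. Thus $v\ge-C\alpha$.

The vector $\bar w^k$ vanishes on $\bigcup_{k<l<p}B_l$. On that set, $\bar w^p$ has squared norm at least $C^{-1}\sum_{k<l<p}\lambda_l^2$. The Cauchy–Schwarz inequality therefore gives

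$$v-\frac{\mu\rho_p}{\sqrt c}\le\lambda_k\zeta_k(\Pi-\mu\Omega)-\frac1C\sum_{k<l<p}\lambda_l^2. \tag{14}$$

If $\Lambda\le\kappa\sqrt\alpha/8$, then $\Omega/\Pi\ge1-2\Lambda/\kappa\ge1-\sqrt\alpha/4$. Since $\mu=1+\sqrt\alpha$, the right side of (14) is at most $-\lambda_k\sqrt\alpha/C$.

Otherwise, we use two properties of $\lambda_l=\alpha/(P-l)$:

$$\sum_{k<l<p}\lambda_l^2\ge\alpha(\lambda_{p-1}-\lambda_k),\qquad \Lambda\le\alpha\Big(1+\ln\frac{\lambda_{p-1}}{\lambda_k}\Big).$$

For small $\alpha$, they bound the right side of (14) by

$$\lambda_k\Big[C-\frac{\alpha}{C}\big(e^{\kappa/(8\sqrt\alpha)-1}-1\big)\Big]\le-\lambda_k .$$

In both cases, $|v|$ is below $\mu\ell_p$ by a margin independent of $n$. By Lemma 1(i), only $o(s)$ indices of $B_k$ are selected. Hence $S^{p+1}\approx T_p\cup B_p$ and $cb_p=|Z_p|/s-o(1)$.

*Step 3: the unselected true indices.* Since $\|x_{Z_p}\|^2\ge\varepsilon$, uniform integrability bounds $|Z_p|/s$ away from zero. By Step 2 and Lemma 1(i), some selected index has score at most $\mu\ell_p+o(1)$. Every unselected index therefore has score at most this value. On $S$,

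$$\bar u^p+\mu\bar w^p\ge\omega_px+d^p .$$

Consequently, almost all $i\in Z_p$ satisfy

$$\omega_px_i+d_i^p\le\mu\omega_pt_p+o(1). \tag{15}$$

In particular, $x_i\le\mu t_p+o(1)$ for these indices. By (2) and (12),

$$\eta_p:=\|x_{Z_p}\|^2\le c^*\mu^2t_p^2+o(1)\le(1-\Delta+C\sqrt\alpha)H_p. \tag{16}$$

If $i\in Z_p$ has never been selected, then $h^p_i=x_i$. For almost all $i$ first selected at a step $k<p$, Lemma 1(i) gives $\omega_kx_i\ge\rho_k/\sqrt c-o(1)$. Since $H_k\ge H_p$, we obtain

$$x_i\ge t_k-o(1)\ge(1-C\alpha)t_p .$$

Then (15) gives $d_i^p\le C\sqrt\alpha\,x_i$, and (13) gives $f^p_i\le C\alpha^{1/4}x_i$. We conclude that

$$\|(x-h^p)_{Z_p}\|\le C\alpha^{1/4}. \tag{17}$$

*Step 4: contraction.* By (16), $H_p\ge\eta_p\ge\varepsilon$. The bound on the entries of $x_{Z_p}$ gives

$$b_p\ge\frac{\varepsilon}{c\mu^2t_p^2}-o(1)\ge\frac\varepsilon3 .$$

From (7) and (17),

$$\theta_p\omega_p=\frac{b_p\langle x,h^p_{Z_p}\rangle}{H_p+b_p\|h^p_{Z_p}\|^2+(1+b_p)J_p/\omega_p^2}=\frac{b_p\eta_p}{H_p+b_p\eta_p}+O(\alpha^{1/4}).$$

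Since $b_p\le1/c$ and $\eta_p\le H_p\le2$, the last fraction lies between $\kappa\varepsilon^2/3$ and $1/(1+c)=1-2\kappa$. Hence $\theta_*\le\theta_p\omega_p\le1-\kappa$.

Finally, $\|h^p_{T_p}\|^2\ge H_p-\eta_p$. Using (10) at step $p$, together with (16) and (17),

$$H_{p+1}\le H_p-\kappa\lambda_p(\Delta-C\sqrt\alpha)H_p+C\lambda_p\alpha^{1/4}\le(1-\kappa\Delta\lambda_p/2)H_p .$$

This proves (9). If $p^*=P$, then Step 1 gives (11) with $p=P$. That contradicts $\sum_{k<P}\lambda_k>\alpha\ln P\ge\tau$. □

The final phase uses a local form of Foucart's contraction argument [2].

**Lemma 5.** *There is $\varepsilon>0$, depending on $c$ and the distribution of $X$, such that the following holds with high probability. Every $s$-sparse $z$ with $\|y-Az\|^2\le2\varepsilon$ satisfies $\|x-z\|\le\|x\|$. Started from such a $z$, HTP with unit step size at least halves its error at each iteration. It reaches $x$ within*

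$$k^*:=1+\Big\lceil\log_2\big(\|x\|_2/\min_{i\in S}|x_i|\big)\Big\rceil$$

*iterations.*

*Proof.* For fixed $\beta>0$, there are $\exp((\beta/(2c)+o(1))m)$ index sets of size at most $\beta s$. Gaussian singular value concentration [22, Chapter 9] and a union bound give a small $\beta\in(0,1)$ such that, with high probability,

$$\|A_{S\cup T}^TA_{S\cup T}-I\|_{\rm op}\le1/4\quad\text{whenever }|T|\le2k,\qquad k:=\lfloor\beta s\rfloor. \tag{18}$$

They also give $\|A_{S\cup T}\|_{\rm op}\le C$ for all $|T|\le s$.

For a Euclidean unit vector $h$, we have $\mathbb P(\|Ah\|_2\le2\sigma)\le(2\sqrt e\,\sigma)^m$. A $(\sigma/C)$-net on $S\cup T$ has $e^{O(s)}=e^{o(m)}$ points. For a sufficiently small $\sigma=\sigma(c)>0$, another union bound therefore gives

$$\|A(x-z)\|\ge\sigma\|x-z\|\quad\text{for all $s$-sparse }z .$$

Choose $t_0>0$ with $F(t_0)<\beta/4$. For large $n$, any $k$ nonzero entries of $x$ have squared norm at least $a:=t_0^2\beta/3$. Choose $\varepsilon$ with $2\varepsilon/\sigma^2<\min(a,1/2)$. The starting vector then satisfies $\|x-z\|^2<\min(a,1/2)$.

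Now let $z$ be any $s$-sparse vector with $\|x-z\|^2<a$. It misses fewer than $k$ indices of $S$, so it has fewer than $k$ indices outside $S$. Put $v=z+A^TA(x-z)$ and $T=\mathcal L_s(v)$. Choose $S'\subseteq S\setminus T$ and $T'\subseteq T\setminus S$, both of size $\min(k,|S\setminus T|)$. Since $\|v_{S'}\|\le\|v_{T'}\|$, (18) gives

$$\|x_{S'}\|\le\sqrt2\,\|(v-x)_{S'\cup T'}\|\le\tfrac{\sqrt2}{4}\|x-z\|. \tag{19}$$

Thus $|S'|<k$, so $S'=S\setminus T$. The next iterate $z'$ satisfies $\|A(x-z')\|\le\|Ax_{S'}\|$. By (18) and (19),

$$\|x-z'\|\le\sqrt{5/3}\,\|x_{S'}\|\le\tfrac12\|x-z\| .$$

Once $\|x-z\|_2\le\min_{i\in S}|x_i|$, (19) forces $T=S$ and $z'=x$. □

**Theorem 1.** *Under Definition 1, let $c>c^*$. There are $\alpha_0>0$ and $\tau<\infty$, depending only on $c$ and the distribution of $X$, such that the following holds for all fixed $\alpha\le\alpha_0$ and $P\ge e^{\tau/\alpha}$. With high probability, AHTP has relative error at most $2^{-k}$ after $k$ iterations of S3. It recovers $x$ exactly within $P+k^*$ iterations in total.*

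*Proof.* Apply Lemma 4 with the $\varepsilon$ of Lemma 5, reduced below one if necessary. Since $A_S^TA_S=I+o(1)$, some iterate satisfies

$$\|y-Ax^{p+1}\|^2\le\|Ax_{S\setminus S^{p+1}}\|^2\le2\varepsilon .$$

The iterate chosen in S3 has no larger residual, so Lemma 5 applies. □

**Theorem 2.** *Under Definition 1, let $c<c^*$, and choose $t>0$ with $M(t)>ct^2$. For every correlation method and every fixed $P$, the estimate $\hat x$ after $P$ steps satisfies*

$$\frac{\|x-\hat x\|_2^2}{\|x\|_2^2}\ge M(t)-o(1).$$

*Proof.* By increasing $t$ slightly, we may assume that it is not an atom of $X$. Let $R_p:=\{i\in S\setminus E_p:x_i\le t\}$. We show by induction that $R_p\approx R_0$.

Assume this at step $p$, so that $\|x_{R_p}\|^2=M(t)+o(1)$. The vectors $u^0,\dots,u^p$ vanish on $R_p$, and Lemma 2 applies. By (5), $\tilde w^k$ equals $x-u^k$ plus a linear combination of $\tilde w^0,\dots,\tilde w^{k-1}$. Its restriction to $R_p$ is therefore a multiple of $x_{R_p}$ for every $k\le p$. Hence, for some fixed $\delta>0$,

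$$|\tilde w^p_i|\le\frac{t\,\|\tilde w^p\|}{\|x_{R_p}\|}\le(1-\delta)\frac{\|\tilde w^p\|}{\sqrt c}\qquad(i\in R_p).$$

By Lemma 2, $|g_i^p|\le(1-\delta/2)\ell_p$ for almost all $i\in R_p$. By Lemma 1(i), these indices are not added. This completes the induction, and $\hat x$ vanishes on $R_P$. □

*Remark 1.* The supremum in (2) is attained, and $M(t)/t^2\le F(t)\le1$. Thus $c^*\le1$, with equality only when $X$ is constant. The threshold of basis pursuit is $c=1$ [5, 6]. For standard Gaussian amplitudes,

$$c^*=\max_{q>0}\frac{\mathbb P(\chi^2_3\le q)}{q}\approx0.214 .$$

## 4. Comparison with HTP

Without memory, the false indices of the first step can persist or return. To state the result, put

$$t_1:=\frac1{\sqrt c},\qquad M_1:=M(t_1),\qquad b_1:=\frac{F(t_1)}c,\qquad \omega:=\frac1{1+b_1M_1},$$

$$t_2:=\mu t_1\sqrt{M_1/\omega},\qquad M_2:=\max\{M_1,\ \mathbb E[X^2;X<t_2]\}.$$

**Theorem 3.** *Under Definition 1, run HTP from zero with a fixed step size $\mu>0$. Suppose that $t_1$ is not an atom of $X$, that $M_1>\omega$, that $\mu^2\ne\omega M_1$, and that*

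$$q(1-q)<\frac{b_1}{1+b_1}\,\omega M_1\qquad\text{for all }q\in[M_2,1]. \tag{20}$$

*Then $\|x-x^p\|_2^2/\|x\|_2^2\ge M_1-o(1)$ for every fixed $p$.*

*Proof.* Let $D:=\{i\in S:x_i>t_1\}$. By Lemma 1 and (6), $S^1\approx D\cup B_0$. Whenever $S^p\approx S^1$, Lemma 3 with $w=x$ gives, up to $o(1)$, the iterate and residual

$$z=\omega x_D+t_1\omega M_1\mathbf 1_{B_0},\qquad r=\omega x_{S\setminus D}-t_1\omega M_1\mathbf 1_{B_0},\qquad \|r\|^2=\omega M_1 .$$

Below, scores are given up to $o(1)$ and for almost all indices.

The next scores are $\omega x_i$ on $D$ and $t_1\omega M_1$ on $B_0$. The largest scores of unused false indices equal $\ell:=\mu t_1\sqrt{\omega M_1}$. Call a false index *secondary* if it is first selected at such a step. Its column is tilted along $r$, so earlier secondary indices also have score $\ell$. On $S\setminus D$, the scores are at most $\mu\omega t_1<\ell$.

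If $\mu^2<\omega M_1$, the scores on $D\cup B_0$ exceed $\ell$ by a fixed margin. Hence $S^{p+1}\approx S^1$.

Suppose instead that $\mu^2>\omega M_1$. Then $S^{p+1}\approx T\cup B$, where $B$ consists of secondary indices, $T\subseteq D$, and $x_i\ge t_2-o(1)$ on $T$. Put

$$q:=\|x_{S\setminus T}\|^2\ge M_2-o(1),\qquad b:=\frac{|B|}{cs}\ge b_1-o(1).$$

Apply Lemma 3 with $w=r$. Up to $o(1)$, it gives $\theta=b/(1+b)$ and $\zeta=t_1\sqrt{\omega M_1}/(1+b)$. The new iterate is $x_T+\zeta\mathbf 1_B$. Its residual is $x_{S\setminus T}-\theta r-\zeta\mathbf 1_B$, with squared norm $q-\theta\omega M_1$.

Using (6) and $\tilde A_{B_0}^Tr=o(1)$, we obtain the following scores at the next step.

| Indices | Score divided by $\mu t_1$ |
|---|---|
| $T$ | at least $\sqrt{M_1/\omega}>1$ |
| $D\setminus T$ | at least $1$ |
| $B_0$ | $q$ |
| $S\setminus D$ | at most $1-\theta\omega$ |
| secondary | at most $\sqrt{\omega M_1}/((1+b)\min(1,\mu))$ |
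| unused false | at most $\sqrt{q-\theta\omega M_1}$ |

By (20) and $q\ge M_1-o(1)$, the fourth and sixth entries are below $q$ by a fixed margin. The fifth is at most $1/(1+b_1)\le\omega<M_1$. Since $|S^1|=s$, it follows that $S^{p+2}\approx S^1$.

By induction, every iterate misses almost all of $S\setminus D$. The signal has squared norm $M_1+o(1)$ there. □

**Corollary 1.** *Under Definition 1, let $X=|N(0,1)|$. If $c\le1/3$ and $\mu\ge1$, then HTP started at zero has squared relative error at least $0.6$ after any fixed number of iterations, with high probability.*

*Proof.* The quantities $t_1$, $M_1$, $b_1$, and $1/\omega$ increase as $c$ decreases. Evaluating them at $c=1/3$ gives

$$M_1>0.608>\omega,\qquad t_*^2:=t_1^2M_1/\omega>4.8,\qquad \frac{b_1}{1+b_1}t_1^2M_1^2>0.81 .$$

The right side of (20) therefore exceeds $0.81/t_*^2$. Since $M_2\ge M(t_*)>1/2$, it suffices to show that $t^2M(t)(1-M(t))\le0.81$ for $t^2\ge4.8$.

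Let $\varphi$ and $G$ be the density and upper tail of $\chi^2_3$, so that $G(t^2)=1-M(t)$. The Gaussian tail bound gives $G(v)\le(2+2/v)\varphi(v)$. Hence $vG(v)$ decreases for $v\ge3$. On $[4.8,6]$, the expression is at most $4.8\,G(4.8)(1-G(6))<0.80$. Beyond $6$, it is at most $6G(6)<0.68$. □

For Gaussian amplitudes, AHTP thus succeeds throughout $c^*<c\le1/3$, where HTP with $\mu\ge1$ stalls. After normalization of the matrix, all HTP step sizes recommended in [9, Equation (59)] lie in this range.

**Corollary 2.** *Under Definition 1, let $X^2$ be proportional to $e^{-V/\epsilon}$, where $V$ is uniform on $[0,1]$. Then $c^*\le\epsilon$. For each fixed $\mu>0$ and all sufficiently small $\epsilon$, HTP started at zero has relative error bounded away from zero, after any fixed number of iterations and with high probability, whenever*

$$c\le\tfrac12\sqrt\mu\,\epsilon^{3/4}.$$

*Proof.* Direct integration gives $c^*=\epsilon(1-e^{-1/\epsilon})$ and $X^2=e^{-V/\epsilon}/c^*$. Theorem 2 covers $c<c^*$. Uniformly over the remaining values of $c$, as $\epsilon\to0$, we have $M_1\sim\epsilon/c$ and $b_1\sim1/c$. Consequently,

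$$M_1/\omega\ge b_1M_1^2\to\infty,\qquad \omega M_1\le1/b_1\to0,\qquad t_2^2\ge(16-o(1))/\epsilon .$$

For small $\epsilon$, we get $t_2^2>1/c^*\ge X^2$, so $M_2=1$. All hypotheses of Theorem 3 hold. □

The last result concerns the two-point algorithm of [9] itself.

**Corollary 3.** *Under Definition 1, let $X^2=13/4$ with probability $1/13$ and $X^2=13/16$ otherwise, and let $c=15/13$. Start both algorithms at zero.*

*(i) MHTP with $\lambda=1/2$ and $\mu=1$ has relative error $o(1)$ after two pursuit steps.*

*(ii) HTP with any fixed step size $\mu\ne\sqrt{15/32}$ has squared relative error at least $3/4-o(1)$ after any fixed number of iterations.*

*Proof.* Here $t_1^2=13/15$, $M_1=3/4$, $b_1=4/5$, and $\omega=5/8$. Condition (20) holds because $3/16<5/24$. Theorem 3 gives (ii).

For (i), let $z$ and $r$ be as in the proof of Theorem 3. Up to $o(1)$, the second step of MHTP uses the point $z/2$ and the residual $(x+r)/2$. This residual has squared norm $(1+3\omega M_1)/4=77/128$. By (6) and Lemma 1, almost all scores satisfy the following bounds:

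$$\text{on }S:\quad \tfrac{1+\omega}2x_i\ge(13/16)^{3/2}-o(1)>0.73;$$

$$\text{on }B_0:\quad \tfrac{t_1}2(1+\omega M_1)<0.69;\qquad \text{elsewhere:}\quad\text{at most }t_1\sqrt{77/128}<0.723 .$$

The second support therefore differs from $S$ in $o(s)$ indices. By Lemma 2, the least-squares error is $o(1)$. □

In this example, the noise in the initial residual comes from the large entries, and the noise in the next residual comes from the false indices. Their average has a better signal-to-noise ratio than either. A bound that adds the norms of the two errors, as in [9], cannot detect this gain.

## 5. Conclusion

For noiseless Gaussian measurements of a fixed signal at sublinear sparsity, hard thresholding pursuit with memory has the sharp threshold $2c^*s\ln(n/s)$. Dynamic convex coefficients attain it, and no correlation method crosses it in a fixed number of iterations. HTP started at zero with a fixed step size can miss it by an arbitrarily large factor.

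The results are asymptotic, and the averaging length $P$ supplied by the proof is very large, although independent of $n$. We have not determined the exact threshold of two-point MHTP, or that of HTP with a step size tuned to the signal. Other open cases are noisy measurements, proportional sparsity, and lower bounds for iteration counts that grow with $n$.
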